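# Learning History-Deterministic co-Büchi Automata and Their Chains in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farzan, Chen, Clarke, Tsay and Wang showed that every ω-regular language can be learned from membership and equivalence queries. Their algorithm and its successors work with representations that can be exponentially larger than the automaton being learned. We present a randomized algorithm whose expected running time is polynomial in the size of a *chain of history-deterministic co-Büchi automata* for the target, for every fixed length of the chain. Such chains describe all ω-regular languages. Already at length one they can be exponentially smaller than every deterministic parity automaton and every saturated family of DFAs. The algorithm asks ordinary membership queries and is proper: each conjecture is a chain of the same length. In particular, minimal history-deterministic co-Büchi automata can be learned in expected polynomial time.

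## 1 Introduction

Assume-guarantee reasoning checks a system one component at a time, with an assumption standing in for the other components. Cobleigh, Giannakopoulou and Păsăreanu [9] proposed to obtain this assumption from Angluin's algorithm L\* [2], with a model checker as the teacher. Liveness properties require assumptions about infinite behaviors. Farzan *et al.* [11] supplied the missing learner. It produces a Büchi automaton for any ω-regular language $L$ by running L\* on the regular language $L_\$=\{u\$v \mid uv^\omega\in L\}$.

The cost of their algorithm is governed by the minimal DFA for $L_\$$, and later work has sought smaller measures. Angluin and Fisman [5] and Li, Schewe and Tang [13] use canonical families of DFAs. Angluin, Antonopoulos and Fisman [3] use a mod-2 multiplicity automaton for $L_\$$. All of these can be exponentially larger than a deterministic automaton for $L$. Maler and Pnueli [15] learn deterministic weak automata in polynomial time. Michaliszyn and Otop [16] do so for deterministic parity automata, using additional queries about the teacher's automaton. See [6] for a recent account.

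History-deterministic co-Büchi automata offer a smaller measure still. They can be exponentially more succinct than deterministic automata [12], and they can be minimized in polynomial time [1]. Ehlers and Schewe [10] showed that chains of them represent all ω-regular languages, and layered automata [8] are a related model. Löding and Walukiewicz [14] learn a single such automaton *passively*, from a sample that contains suitable examples. Bohn and Löding [7] treat passive learning of parity automata. We know of no polynomial-time *active* learner for history-deterministic co-Büchi automata.

In this paper we give one, and extend it to chains of any fixed length (Theorem 2). Section 6 exhibits languages that our algorithm learns in polynomial time and for which the representations used in [3, 5, 11, 13, 16] all have exponential size. The result has two limitations: the algorithm is randomized, although its output is always correct, and the degree of the polynomial depends on the length of the chain.

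Several ingredients come from earlier work. Observation tables are due to Angluin [2], and the analysis of counterexamples for the leading automaton follows Rivest and Schapire [17]. The restriction to cycles of a leading automaton is that of [5]. We isolate a hidden state by a long word, as do the homing sequences of [17] and the pointed pairs of [14]. Nested cycles of alternating acceptance go back to Wagner [18]. Our main tools are a potential function that limits the growth of queries (Section 3) and a random walk that isolates a state without knowing when it has succeeded (Section 4).

## 2 Preliminaries

A *graph* over an alphabet $\Gamma$ is a finite set of states with a partial transition function $(x,a)\mapsto x\cdot a$, extended to words. Graphs are thus deterministic. A graph is *complete* if this function is total. A *cycle* is a nonempty closed path, which may repeat states. A *morphism* $\pi$ between graphs satisfies $\pi(x\cdot a)=\pi(x)\cdot a$ whenever $x\cdot a$ is defined. We often use the following consequence of the pigeonhole principle and determinism.

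> (∗) In a graph with at most $N$ states, if $w^N$ labels a path ending in $y$, then $y\cdot w^k=y$ for some $1\le k\le N$.

A *teacher* for $L\subseteq\Sigma^\omega$ answers two kinds of queries. A membership query consists of words $u,v$, written out in full, and asks whether $uv^\omega\in L$. An equivalence query submits a conjecture. If the conjecture is wrong, the teacher returns a counterexample $uv^\omega$, whose length is $|u|+|v|$. The teacher may choose it knowing the entire past, including the learner's earlier coin tosses.

**Definition 1.** A *chain of length $d$* over $\Sigma$ consists of a complete graph $G_0$ with an initial state $r_0$, and graphs $G_1,\dots,G_d$ with morphisms $\pi:G_i\to G_0$. On $G_0$ we let $\pi$ be the identity. The *size* of the chain is its total number of states.

The $i$-th *member* $L_i$ is the set of words $u\beta$ such that $\beta$ labels an infinite path of $G_i$ from a state $x$ with $\pi(x)=r_0\cdot u$. The *level* of $\alpha\in\Sigma^\omega$ is the largest $i$ with $\alpha\in L_i$. The chain accepts the words of odd level.

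A *co-Büchi automaton* is a complete nondeterministic automaton in which some transitions are *safe*. A run is accepting if it eventually uses only safe transitions. The automaton is *history-deterministic* (HD) if some strategy, choosing transitions from the input read so far, produces an accepting run on every accepted word.

**Theorem 1.** *(Kuperberg and Skrzypczak [12]; Abu Radi and Kupferman [1]) An HD co-Büchi automaton with $n$ states is equivalent to one with at most $n$ states in which each state has at most one safe transition per letter, and each transition $p\xrightarrow{a}q$ satisfies $L(q)=a^{-1}L(p)$. An equivalent HD co-Büchi automaton with the fewest states can be computed in polynomial time.*

The next proposition shows that Definition 1 is a convenient form of the chains of [10], up to the choice of accepting parity.

**Proposition 1.**

1. *Each member $L_i$, $i\ge1$, of a chain of size $n$ is recognized by an HD co-Büchi automaton and by a Büchi automaton, each with at most $n$ states.*
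2. *If $L_1,\dots,L_d$ have HD co-Büchi automata with at most $n$ states, they are the members of a chain of size at most $(d+1)n^d$.*
3. *A deterministic parity automaton with $n$ states and priorities $0,\dots,d$, accepting when the least recurring priority is odd, is equivalent to a chain of length $d$ and size $(d+1)n$. Hence every ω-regular language is accepted by a chain.*

*Proof.* (1) Take the states of $G_0$ and $G_i$, with initial state $r_0$. The Büchi automaton runs in $G_0$, may move to a state of $G_i$ with the correct image, and then stays in $G_i$, whose states are accepting.

The co-Büchi automaton has the transitions of $G_i$ as safe transitions. It has an unsafe transition $x\xrightarrow{a}x'$ whenever $\pi(x')=\pi(x)\cdot a$. As in [12], the strategy follows the oldest surviving path of $G_i$ above the run of $G_0$, breaking ties in a fixed order, and waits in $G_0$ if there is none. Only finitely many paths take precedence over any given one, so the strategy settles on an infinite path if one exists.

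(2) Apply Theorem 1 and discard unreachable states. Let $G_0$ be the product of the automata of residuals of the $L_i$. To obtain $G_i$, replace the $i$-th coordinate by a state of the $i$-th automaton, moving along safe transitions.

(3) Let $G_i$ consist of the transitions of priority at least $i$. □

## 3 Closing Cycles

A membership query can reveal that $w^\omega$ labels a path of a hidden graph. This means that some *power* of $w$ labels a cycle, while $w$ itself need not. To modify one passage through $w$, a learner must first unroll $w$, and repeated unrolling produces exponentially long words. This section provides a potential that bounds the number of times words have to grow in this way.

Fix a graph $F$ over $\Gamma$ with at most $N$ states, and a word $b\in\Gamma^+$, called the *base*.

**Definition 2.** A *bridge* is a prefix of $b$ followed by a suffix of $b$, either of which may be empty. A *return word* is a word $\lambda_1b\lambda_2\lambda_3$, where the $\lambda_j$ are bridges. A pair of states $(y,x)$ is *closing* if $x\cdot b^2\rho b^2=y$ for some return word $\rho$. A word $\sigma$ is *genuine* if $(y,y\cdot\sigma)$ is closing for some state $y$.

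There are at most $(|b|+1)^6$ return words, each of length at most $7|b|$. If $\sigma$ is genuine, then $\rho b^2\sigma b^2$ labels a cycle for some return word $\rho$.

The *weight* of a path is the reciprocal of the number of distinct states on it. Let $\varphi_w(y)$ be the largest weight of a path labeled $w$ that ends in $y$, or $0$ if there is no such path. Define
$$\Phi(w)=\sum_y\varphi_w(y).$$
If $w$ labels a path, then $1/N\le\Phi(w)\le N$.

**Lemma 1.** *If $\sigma$ is not genuine and $b'$ has $b^2\sigma b^2$ as a factor, then*
$$\min\{\Phi(b^4),\Phi(b')\}\le \tfrac{9}{10}\,\Phi(b).$$

*Proof.* See Appendix A.1. □

## 4 Learning One Level

Fix $N\ge2$ and unknown graphs $F_0,\dots,F_d$ over $\Gamma$, each with at most $N$ states. For $w\in\Gamma^+$, let $\mathrm{lev}(w)$ be the largest $i$ such that a power of $w$ labels a cycle of $F_i$, or $-1$ if there is none. Then $\mathrm{lev}(w^k)=\mathrm{lev}(w)$ for $k\ge1$. By (∗),
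$$\text{if } w^N \text{ is a factor of } w',\text{ then } \mathrm{lev}(w)\ge \mathrm{lev}(w'). \tag{1}$$

Let $P$ be the set of words whose level is nonnegative and has a prescribed parity. We describe a *module* that has a membership oracle for $P$. It maintains a set of graphs over $\Gamma$, called *candidates*, and offers two operations.

- **Cover**$(v)$ may be called if $v\in P$ and no power of $v$ labels a cycle of a current candidate. It may add new candidates.
- **Wrap**$(C,w)$ may be called if $w$ labels a cycle of the current candidate $C$. It either returns a word of $P$ that has $w^N$ as a factor, or deletes $C$.

The module stores a set $Y$ of *test words* and a set $K$ of *connectors*, both initially empty. Put
$$S=\lceil 14\log_2N\rceil,\qquad D=(d+1)(S+1).$$

During Cover$(v)$ we write $\mu=v^N$, and we use bases $b\in P$ that end with $\mu$. A word $\sigma$ *passes* if $\rho b^2\sigma b^2\in P$ for some return word $\rho$. We call this word of $P$ a *witness* for $\sigma$. The empty word passes, with witness $b^5$. Let $g(u)=1$ if $u\kappa\mu$ passes for some $\kappa\in K$, and $g(u)=0$ otherwise.

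**Definition 3.** The *observation table* of a word $z$ has the prefixes of the words in $Y$ as its rows. Its set of columns $E$ is initially $\{\epsilon\}$. The *signature* of a row $r$ is $\mathrm{sig}(r)=(g(zre))_{e\in E}$.

While there are rows $ra,r'a$ and a column $e$ with $\mathrm{sig}(r)=\mathrm{sig}(r')$ and $g(zrae)\ne g(zr'ae)$, we add $ae$ to $E$. We stop with an *overflow* if there are more than $N+1$ signatures. The *entries* are the words $re$, and an entry $t$ is *positive* if $g(zt)=1$.

Each new column increases the number of signatures. There are therefore at most $Q$ entries, where $Q$ is $N+2$ times the number of rows. Without overflow, the transitions $\mathrm{sig}(r)\xrightarrow{a}\mathrm{sig}(ra)$ form a graph. The *candidate of the table* is the strongly connected component of $\mathrm{sig}(\epsilon)$, and $\mathrm{sig}(\epsilon)$ is its *root*.

**Walk**$(b)$ is the only randomized procedure.

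1. Set $z=\epsilon$. Choose $J$ uniformly from $\{0,\dots,2DNQ-1\}$.
2. Repeat the following $J$ times.
   - Build the table of $z$. If it has no positive entry, skip the rest of this repetition.
   - Choose a positive entry $t$ uniformly, and find $\kappa\in K$ such that $zt\kappa\mu$ passes.
   - While $|\kappa|\ge N$, delete a nonempty factor of $\kappa$ so that $zt\kappa\mu$ still passes. If no such deletion exists, the walk is *stuck* and returns a witness for $\sigma=zt\kappa\mu$.
   - Replace $z$ by $zt\kappa\mu$.
3. Build the table of $z$. Unless it overflows, add its candidate, stored together with $b,z,\mu$ and the present $K$. *Report* $z$, and return a witness for $\sigma=z$.

**Explore**$(b,k,s)$ first computes $b'=\mathrm{Walk}(b)$. If $s<S$, it calls Explore$(b',k,s+1)$ and Explore$(b^4,k,s+1)$. If $k<d$, it also calls Explore$((b')^N,k+1,0)$.

**Cover**$(v)$ adds $\mu$ to $Y$ and $v^0,\dots,v^{N-1}$ to $K$. It runs Explore$(\mu,0,0)$, and afterwards adds all factors of the reported words to $K$.

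**Wrap**$(C,w)$ finds shortest words $s,s'$ such that $u=sw^Ns'$ labels a cycle at the root of $C$. It evaluates $g(zu)$ with the data stored for $C$. If the value is $1$, it returns the witness found. Otherwise it deletes $C$ and adds $u$ to $Y$.

Informally, a typical walk makes progress in one of three ways. It finds a word that is not genuine, so that Lemma 1 applies; or it finds a new connection between hidden states; or its table describes the behavior of a single hidden state. The module cannot tell which of these has happened, and does not need to.

**Proposition 2.** *Let $d$ be fixed.*

1. *A call of Cover adds at most $3^D$ candidates, each with at most $N+1$ states.*
2. *Any $q$ operations on words of length at most $\ell$ take time polynomial in $N,|\Gamma|,q,\ell$. This and (1) hold whatever the oracle answers.*
3. *In any adaptively chosen sequence of permitted operations, the expected number of calls of Cover is at most $6(d+1)N^2|\Gamma|$.*

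*Proof.* See Appendix A.2. □

## 5 Learning ω-Regular Languages

**Theorem 2.** *For every fixed $d\ge1$ there is a randomized learning algorithm with the following property. Suppose that $L$ is accepted by a chain of length $d$ and size $n$, and that all counterexamples have length at most $m$. Then the algorithm, which is given neither $n$ nor $m$, outputs a chain for $L$ in expected time polynomial in $n$, $|\Sigma|$ and $m$. All its conjectures are chains of length $d$.*

We describe the algorithm first and then prove the theorem. For the analysis, fix a chain $G_0,\dots,G_d$ of size $n$ for $L$.

**The Leading Automaton.** The learner keeps a prefix-closed set $U$, initially $\{\epsilon\}$, and a finite set $Z$ of ultimately periodic words, initially empty. Write $u\equiv u'$ if $u\beta\in L\Leftrightarrow u'\beta\in L$ for all $\beta\in Z$.

The learner also keeps a complete graph $T$ whose states are pairwise inequivalent words, starting with the initial state $\epsilon$. For a state $t$ and a letter $a$, the successor is the state equivalent to $ta$. If there is none, $ta$ becomes a new state. Let $T(u)$ be the state reached on $u$. We maintain
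$$u\equiv T(u)\quad\text{for all }u\in U. \tag{2}$$

Suppose that (2) fails for $u$ and $\beta\in Z$. Query $T(u')u''\beta$ for all factorizations $u=u'u''$. Two consecutive answers differ, which gives a word separating some $ta$ from $T(ta)$. Adding that word to $Z$ creates a new state. Inequivalent words reach different states of $G_0$, so $T$ never has more than $n$ states. Moreover, $T$ changes only when it gains a state.

**The Tree of Modules.** The algorithm runs in phases $\nu=2,3,\dots$, where $\nu$ is its guess for $n$. During a phase $T$ is fixed, and a new tree is grown. Each node is a graph over $\Sigma$ with a morphism to its parent. The root is $T$, at depth $0$.

A node $H$ of depth $j<d$ owns a module with parameter $N=\nu|H|$. The alphabet $\Gamma_H$ of the module is the set of transitions $(h,a)$ of $H$, so paths of $H$ are words over $\Gamma_H$. Each current candidate $C$ gives a child of $H$, with state set $H\times C$ and transitions
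$$(h,c)\cdot a=(h\cdot a,\;c\cdot(h,a)).$$
A cycle of $H$ is the image of a cycle of this child exactly when it labels a cycle of $C$. When $C$ is deleted, so is the subtree of that child.

**Membership Queries:** Suppose that the module of a node $H$ of depth $j$ asks about a word $w$.

1. If $w$ is not a cycle of $H$, the answer is no.
2. Otherwise, let its image in $T$ start at $t$ and have label $x$. Ask the teacher about $tx^\omega$. The answer is yes if $j$ is even and $tx^\omega\in L$, or if $j$ is odd and $tx^\omega\notin L$. *Record* the pair $(t,x)$.

**Equivalence Queries:** The conjecture is the chain $T,H_1,\dots,H_d$, where $H_j$ is the disjoint union of the nodes of depth $j$. If the teacher accepts it, the algorithm stops.

Otherwise, unroll the counterexample to the form $ux^\omega$ with $T(u)=T(ux)$, and record $(u,x)$. Let $j$ be its level in the conjecture. Then a power of the cycle of $T$ on $x$ at $T(u)$ is the image of a cycle $w$ of some node $H$ of depth $j$, and no deeper node has such a cycle. We may take $|w|\le m|T||H|$. There are two cases.

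- If $j<d$, call Cover$(w)$ in the module of $H$.
- If $j=d$, put $w_{d+1}=w$. For $i=d,d-1,\dots,1$, consider the ancestor of $H$ at depth $i$, which is $H$ itself for $i=d$. Call Wrap in its parent's module, on its candidate and the image of $w_{i+1}$ in that parent. Stop as soon as a candidate is deleted, and otherwise let $w_i$ be the cycle returned. If no call deletes a candidate, end the phase.

**Ending a Phase.** Nodes of depth $j$ have at most $h_j$ states, where $h_0=|T|$ and $h_{j+1}=h_j(\nu h_j+1)$. Let $N_*=\nu h_{d-1}$, let $D_*$ be the corresponding value of $D$, and put
$$W=6(d+1)N_*^2\,h_{d-1}|\Sigma|\cdot3^{D_*}.$$
For fixed $d$, this is polynomial in $\nu$, $|T|$ and $|\Sigma|$. The phase ends at the latest when $4dW^d$ counterexamples have been processed. Then, for each recorded pair $(u,x)$, the learner adds the prefixes of $ux^\nu$ to $U$ and adds $x^\omega$ to $Z$. It updates $T$, restores (2), and starts the next phase.

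To analyze a phase, take the following set at its beginning:
$$\Pi=\{(T(u),\,r_0\cdot u)\mid u\in U\}.$$
The phase is *clean* if the update after it changes neither $T$ nor $\Pi$. The graph $T$ takes at most $n$ values. While it is unchanged, $\Pi$ only grows, and $1\le|\Pi|\le n^2$. So at most $n^3$ phases are not clean.

For a node $H$, define a graph $F_i^H$ over $\Gamma_H$. Its states are the pairs $(h,y)\in H\times G_i$ whose image in $T\times G_0$ lies in $\Pi$. The letter $(h,a)$ leads from $(h,y)$ to $(h\cdot a,y\cdot a)$, provided that this is a state. If $\nu\ge n$, these graphs have at most $\nu|H|$ states, and they define levels as in Section 4. A word that is not a cycle of $H$ has level $-1$. A cycle of $H$ has the same level as its image in $T$.

**Lemma 2.** *Let $(u,x)$ be recorded in a clean phase with $\nu\ge n$, and let $w$ be the cycle of $T$ on $x$ at $T(u)$. Then $\mathrm{lev}(w)\ge0$, and $ux^\omega\in L$ if and only if $\mathrm{lev}(w)$ is odd.*

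*Proof.* The run of $T\times G_0$ on $ux^\nu$ stays in $\Pi$, because the phase is clean. By (∗), $i=\mathrm{lev}(w)$ is nonnegative.

Let a power of $w$ label a cycle of $F_i^T$ at $(t,y)$, where $t=T(u)$. Choose $u'\in U$ reaching $(t,\pi(y))$. The level of $u'x^\omega$ in the target chain is at least $i$. After $u'$, the run of $T\times G_0$ on this word repeats the image of the chosen cycle, so it stays in $\Pi$. An infinite path of $G_{i'}$ above a suffix of this run therefore gives a cycle of $F_{i'}^T$ labeled by a power of $w$, and so $i'\le i$.

Thus $u'x^\omega$ has level exactly $i$. After the update, (2) gives $ux^\omega\in L\Leftrightarrow tx^\omega\in L\Leftrightarrow u'x^\omega\in L$. □

*Proof of Theorem 2.* Fix a phase with $\nu\ge n$ and condition on everything before it. Let the module at depth $j$ have prescribed parity $j+1$. Call a recorded pair *faulty* if it violates the conclusion of Lemma 2. Until a faulty pair occurs, every module receives correct answers for its set $P$.

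Consider an auxiliary run that copies the real phase up to the first faulty pair. If an operation is then in progress, the auxiliary run completes it with correct answers. It then stops.

All operations in this run are permitted. Indeed, the cycle $w$ obtained from a counterexample has a nonnegative level of parity $j+1$. If $j<d$, no power of $w$ labels a cycle of a candidate of $H$, by maximality of $j$. The arguments of Wrap label cycles of their candidates by construction.

If $j=d$, the calls of Wrap cannot all succeed. Otherwise $\mathrm{lev}(w_i)$ would be nonnegative and have the parity of $i$ for every $i$, and (1) would give
$$1\le \mathrm{lev}(w_1)<\dots<\mathrm{lev}(w_{d+1})\le d.$$
So each fully processed counterexample causes a call of Cover or the deletion of a node.

Apply Proposition 2 to each module, conditioned on the history at its creation. By induction, the expected number of nodes ever created at depth $j$ is at most $W^j$. The expected number of calls of Cover at that depth is at most $W^{j+1}$. Hence the auxiliary run processes at most $2dW^d$ counterexamples in expectation. It reaches the limit $4dW^d$ with probability at most $1/2$.

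By Lemma 2, a clean unsuccessful phase coincides with its auxiliary run, and so must reach the limit. Therefore each phase with $\nu\ge n$ is, with conditional probability at least $1/2$, either successful or not clean. At most $n^3$ phases are not clean. The number of phases is thus stochastically bounded by $n$ plus the number of fair coin tosses needed to obtain $n^3+1$ heads. Every fixed moment of this number is polynomial in $n$.It remains to bound the time of one phase, clean or not. The number of operations, the number of nodes and their sizes are polynomial in $\nu,n,|\Sigma|$. The arguments of a module come from counterexamples, or from results of Wrap in deeper modules. Proposition 2(2), applied from depth $d-1$ up to depth $0$, bounds the time by a polynomial in $\nu,n,|\Sigma|,m$. The updates of $T$ take time polynomial in $\nu$, $n$, $|\Sigma|$ and the total length of the recorded words. The expected total time is therefore polynomial. The output is correct because the teacher has accepted it. □

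**Corollary 1.** *If $L$ has an HD co-Büchi automaton with $n$ states, then a minimal such automaton can be learned in expected time polynomial in $n,|\Sigma|,m$. The conjectures can be presented either as HD co-Büchi automata or as Büchi automata.*

*Proof.* Apply Theorem 2 with $d=1$, using Proposition 1. Minimize the result by Theorem 1. □

**Corollary 2.** *A single algorithm learns every ω-regular language. For each fixed $k$, its expected time is polynomial in $n,|\Sigma|,m$ on all Boolean combinations of $k$ HD co-Büchi automata with at most $n$ states each.*

*Proof.* Interleave the algorithms of Theorem 2 for $d=1,2,\dots$, giving the $d$-th a fraction $2^{-d}$ of the steps.

For a Boolean combination, take $G_0,\dots,G_k$ from Proposition 1(2). For $I\subseteq\{1,\dots,k\}$, let $G_I$ consist of the tuples of states of the $G_i$, $i\in I$, that have a common image in $G_0$. Let $G_\emptyset=G_0$. Place $G_I$ in member $2|I|+1$ of a new chain if the combination accepts when exactly the automata in $I$ accept. Otherwise place it in member $2|I|$.

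If exactly the automata in $I$ accept a word, then $G_I$ determines its level. So the new chain accepts the combination. It has length $2k+1$ and size $O(2^kn^k)$. □

## 6 Comparison with Earlier Algorithms

By Proposition 1, Theorem 2 applies to deterministic parity automata with a fixed number of priorities. The following variant of the languages of Kuperberg and Skrzypczak [12] shows that it reaches much further.

*Example 1.* Let $n\ge2$ and $\Sigma=\{a,b,c\}$. Let $G_1$ have states $1,\dots,n$. The letters $a,b$ act as generators of the symmetric group. The letter $c$ is undefined on $1$ and fixes every other state. Let $G_0$ have one state, and let $M_n$ be the language of this chain. By Corollary 1, $M_n$ is learned in expected time polynomial in $n$ and $m$, with the same teacher and the same kind of conjectures as in [11].

**Proposition 3.** *Each of the following has size $2^{\Omega(n)}$:*

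- *every DFA or multiplicity automaton for $(M_n)_\$$;*
- *every Büchi automaton for the complement of $M_n$;*
- *every deterministic parity automaton and every saturated family of DFAs for $M_n$.*

*Proof.* See Appendix A.3. □

The last item places no restriction on the number of priorities or on the leading automaton of the family. So no running time bound that is polynomial in the size of those models implies Theorem 2, even for $d=1$.

For $d>1$, a teacher that insists on Büchi conjectures can be served by translating each chain. This leaves the number of queries unchanged, but the translation may be exponential. Proposition 3 shows that this is unavoidable, since the complement of $M_n$ has a chain of length two and size $n+2$.

## 7 Conclusions and Future Work

Chains of HD co-Büchi automata of any fixed length can be properly learned in expected polynomial time from membership and equivalence queries. We have not optimized the polynomials, and the algorithm has not been implemented. We do not know whether the random walk can be replaced by a deterministic procedure. We also leave open whether the degree can be made independent of $d$ for targets given as deterministic parity automata.

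## A Appendix

### A.1 Proof of Lemma 1

For a word $w$, choose one path of largest weight into each possible end state. Their weights sum to $\Phi(w)$. By determinism, these paths occupy distinct states at every position. A subpath weighs at least as much as the whole path, so $\Phi(w)\le\Phi(w')$ for every factor $w'$ of $w$.

Write $\varphi=\varphi_b$. Suppose that a path contains two subpaths labeled $b$ that share no state and end in $y$ and $y'$. Since $1/(s+t)\le(1/s+1/t)/4$,
$$\text{the weight of the path is at most }(\varphi(y)+\varphi(y'))/4. \tag{3}$$

Call $y$ *central* if $y\cdot b\lambda b=y$ for some bridge $\lambda$. Let $\eta$ be the sum of $\varphi(y)$ over the states that are not central.

**The word $b^4$.** On a chosen path, let $A_1,\dots,A_4$ be the four subpaths labeled $b$, ending in $y_1,\dots,y_4$. If $A_1$ and $A_4$ share a state, then some bridge leads from $y_3$ to $y_1$, and so $y_2$ is central.

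Let $\gamma$ be the total weight of the chosen paths with $y_2$ central, and let $\delta$ be that of the others. Every path weighs at most $(\varphi(y_1)+\varphi(y_4))/2$. By (3), those counted in $\delta$ weigh at most half as much. Summing gives $\gamma+2\delta\le\Phi(b)$. Bounding weights by $\varphi(y_2)$ gives $\gamma\le\Phi(b)-\eta$. Hence
$$\Phi(b^4)=\gamma+\delta\le\Phi(b)-\eta/2. \tag{4}$$

**The word $b^2\sigma b^2$.** Use the same notation for its four displayed copies of $b$. Suppose that $y_1$ and $y_3$ are central, with bridges $\lambda_1$ and $\lambda_3$, and that $A_2$ and $A_4$ share a state. Then $y_3\cdot\lambda=y_2$ for some bridge $\lambda$, and there is a cycle
$$y_2\xrightarrow{\sigma b^2}y_4\xrightarrow{\lambda_3b}y_3\xrightarrow{\lambda}y_2\xrightarrow{\lambda_1b}y_1\xrightarrow{b}y_2 .$$
This makes $\sigma$ genuine, with return word $\lambda_3b\lambda\lambda_1$, contrary to assumption.

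So on each chosen path, either $y_1$ or $y_3$ is not central, or (3) applies to $A_2$ and $A_4$. Summing gives
$$\Phi(b')\le\Phi(b^2\sigma b^2)\le2\eta+\Phi(b)/2. \tag{5}$$

The lemma follows from (4) if $\eta\ge\Phi(b)/5$, and from (5) otherwise. □

### A.2 Proof of Proposition 2

**Size and time.** A branch of Explore has at most $D$ calls, so Cover performs at most $3^D$ walks. This proves (1).

Test words have length at most $N\ell+2N$, and columns have length at most $N+1$. So $Q$ and the lengths of all entries are polynomial. Each repetition extends $z$ by an entry, a word shorter than $N$, and $\mu$. Thus $|z|$ has a polynomial bound that depends on neither $b$ nor $K$. It follows that the connectors, and hence the words $\sigma$, have polynomial length, and that there are polynomially many connectors.

A witness for $\sigma$ has length at most $11|b|+|\sigma|$. So every base has length at most $12^DN^d$ times the largest of the lengths $|\mu|$ and $|\sigma|$. Since $D=O(\log N)$ for fixed $d$, all bases have polynomial length. Evaluating $g$ therefore takes polynomially many queries of polynomial length, and (2) follows.

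**A single walk.** Consider a call Cover$(v)$. The sets $Y$ and $K$ are constant while Explore runs. Call a base $b\in P$ *sealed* if it labels no path of any $F_{i'}$ with $i'>\mathrm{lev}(b)$. By (∗), $w^N$ is sealed for every $w\in P$.

Fix a sealed base $b$, and work in $F_i$ for $i=\mathrm{lev}(b)$. A word that contains $b$ and labels a cycle of $F_i$ has level exactly $i$, so it lies in $P$. Hence *every genuine word passes*.

For a state $p$, write $p\cdot u=\bot$ if $p\cdot u$ is undefined, and put
$$X_p=\{(p\cdot r,a)\mid ra\text{ is a row}\}.$$
A word $u$ is *known from $p$* if $(p\cdot u',a)\in X_p$ for each prefix $u'a$ of $u$.

A candidate $C$, created with word $z$, is *anchored at $(i,p)$* if $p\cdot v^k=p$ for some $1\le k\le N$ and the following hold. Both conditions refer to $X_p$ and $g$ at the time $C$ is created.

- **(A)** Every nonempty word $u$ known from $p$ with $p\cdot u=p$ labels a cycle of $C$.
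- **(B)** Every word $u$ known from $p$ that labels a cycle at the root of $C$ satisfies $g(zu)=1$.

**Lemma 3.** *If $b$ is sealed, then with probability at least $1-1/(2D)$, Walk$(b)$ has one of the following outcomes.*

1. *It returns a witness for a word $\sigma$ that is not genuine.*
2. *A factor of the reported word leads from a state $x$ of $F_i$ to a state that no connector reaches from $x$.*
3. *It creates an anchored candidate.*

*Proof.* Suppose that $zt\kappa\mu$ is genuine and $|\kappa|\ge N$. The corresponding path repeats a state within $\kappa$, and deleting that factor leaves a genuine word, which passes. So a stuck walk has outcome (1).

Call a pair $(y,x)$ *closable* if $(y,x\cdot\kappa\mu)$ is closing for some $\kappa\in K$. A pair with $x=\bot$ is not closable. Then
$$(y,y\cdot u)\text{ closable}\ \Longrightarrow\ g(u)=1. \tag{6}$$

Imagine running the walk for $2DNQ$ repetitions, or until it is stuck, independently of $J$. Let $z_j$ be its word after $j$ repetitions. Let $V_0$ be the set of all states of $F_i$. If the entry $t$ is chosen at $z_j$, put
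$$V_{j+1}=\{y\in V_j\mid (y,y\cdot z_jt)\text{ is closable}\}.$$
If no entry is chosen, put $V_{j+1}=V_j$.

Call $j$ *unstable* if $z_j$ is defined and $(y,y\cdot z_jt)$ is not closable for some $y\in V_j$ and some positive entry $t$ of the table of $z_j$. At an unstable time, $V_j$ shrinks with conditional probability at least $1/Q$. It shrinks at most $N$ times. So the expected number of unstable times is at most $NQ$, and $J$ is unstable with probability at most $1/(2D)$.

Assume now that the walk is not stuck, that $J$ is not unstable, and that $z=z_J$ is genuine. Choose $y$ such that $(y,p)$ is closing, where $p=y\cdot z$.

*Case $y\notin V_J$.* For some earlier chosen entry $t$, the pair $(y,x)$ with $x=y\cdot z_jt$ is not closable. Write $z=z_jt\kappa'\mu$. If some connector led from $x$ to $x\cdot\kappa'$, then $(y,x)$ would be closable. So outcome (2) holds.

*Case $y\in V_J$.* By stability and (6), for every entry $t$,
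$$g(zt)=1\iff(y,p\cdot t)\text{ is closable}. \tag{7}$$
Hence $\mathrm{sig}(r)$ depends only on $p\cdot r$, which takes at most $N+1$ values. The table does not overflow, and a candidate $C$ is created.

The state $p$ ends a path labeled $\mu$. Indeed, either $z$ ends with $\mu$, or $z=\epsilon$ and $p=y$ ends a path labeled $b$. By (∗), $p\cdot v^k=p$ for some $1\le k\le N$. Consequently $p\cdot v^e\mu=p$ for some $e<N$. Since $v^e\in K$, we get $g(z)=1$.

Let $u$ be known from $p$. By induction on $|u|$, the graph of the table has a path on $u$ from the root to $\mathrm{sig}(r)$, for some row $r$ with $p\cdot r=p\cdot u$. If $p\cdot u=p$, this path is closed, which proves (A). If the path is closed, then $g(zr)=g(z)=1$. By (7), $(y,p\cdot u)$ is closable, and (6) gives (B). So outcome (3) holds. □

**A single call of Cover.** Call Cover$(v)$ *productive* if one of its walks has a sealed base and outcome (2) or (3). We claim that this has probability at least $1/2$, given any history.

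Follow one branch of Explore, maintaining for the call $(b,k,s)$ that
$$b\in P\text{ is sealed},\qquad \mathrm{lev}(b)\le d-k,\qquad \Phi(b)\le(9/10)^sN,$$
where $\Phi$ is computed in $F_{\mathrm{lev}(b)}$. This holds for $(\mu,0,0)$. Suppose that the walk has outcome (1) and returns $b'$. Then $b'\in P$ contains $b$, so $\mathrm{lev}(b')\le\mathrm{lev}(b)$.

- If the inequality is strict, then $k<d$, and the call $((b')^N,k+1,0)$ satisfies the invariant.
- Otherwise $b'$ and $b^4$ are both sealed, at the same level as $b$. By Lemma 1, one of them has potential at most $(9/10)^{s+1}N$. That potential is at least $1/N$, so $s+1\le S$. The corresponding call therefore exists and satisfies the invariant.

So the branch cannot end with outcome (1). It has at most $D$ calls, each with fresh randomness. The claim follows from Lemma 3 by a union bound.

**Counting productive calls.** Outcome (2) makes $K$ connect a new pair of states in some $F_i$. It occurs in at most $(d+1)N^2$ calls.

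Now fix $(i,p)$. Consider two different calls that create candidates anchored at $(i,p)$. Let $C$ be the candidate of the earlier call, and let $v'$ be the argument of the later call. Then $p\cdot(v')^k=p$ for some $1\le k\le N$.

- Suppose that $C$ is still present at the later call. By the precondition of Cover and (A), $(v')^k$ was not known from $p$ when $C$ was created. It is now a row.
- Suppose that $C$ has been deleted. By (B), the word $u$ that caused the deletion was not known from $p$ when $C$ was created. It is now a row.

In both cases $X_p$ has grown strictly. Since $|X_p|\le(N+1)|\Gamma|$, the total number of productive calls is at most
$$(d+1)\bigl(N^2+N((N+1)|\Gamma|+1)\bigr)\le3(d+1)N^2|\Gamma|.$$
Each call is productive with conditional probability at least $1/2$. So the expected number of calls is at most twice this bound, which proves (3). □

### A.3 Proof of Proposition 3

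For each $I\subseteq\{1,\dots,n\}$, there is a nonempty word $x_I$ that is undefined on $I$ and fixes every other state. We have $(x_Ix_{I'})^\omega\notin M_n$ exactly when $I\cup I'=\{1,\dots,n\}$. After complementing $I'$, the matrix of this relation is the inclusion matrix, which has rank $2^n$ over every field. So the Hankel matrix of $(M_n)_\$$ has rank at least $2^n-1$. This proves the first item.

Let $\mathcal B$ be a Büchi automaton for the complement of $M_n$. Choose $u\in\{a,b\}^*$ that acts as an $n$-cycle and whose prefixes realize every permutation. Then $(cu)^\omega\notin M_n$. Fix an accepting run on this word, and an accepting state $f$ that it visits infinitely often.

Let $R$ be the set of nonempty words leading from $f$ to $f$ in $\mathcal B$. It is closed under concatenation. No word of $R$ labels a cycle of $G_1$, since $\mathcal B$ would then accept a word of $M_n$. So no word of $R^n$ labels a path of $G_1$.

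For $0\le k<n$ and a state $q$ of $\mathcal B$, let $A(k,q)$ be the set of end states of paths of $G_1$ labeled $ww'$, where $w\in R^k$ and $w'$ is a nonempty word leading from $f$ to $q$. Follow the fixed run through $n$ consecutive returns to $f$. Attach the full set $\{1,\dots,n\}$ to the starting position. Attach $A(k,q)$ to each later position that has state $q$ and lies in the $(k+1)$-st loop, including its endpoint.

Each attached set contains the image of its predecessor under the letter read, and the last set is empty. The size can decrease only on $c$, and only by one. Consider the last set with more than $h=\lfloor n/2\rfloor$ elements. The next letter is $c$, and the next set has exactly $h$ elements. Throughout the following copy of $u$ the size remains $h$, so each set is exactly the image of the previous one. All subsets of size $h$ therefore occur, and
$$n\,|\mathcal B|\ge\binom{n}{h}.$$
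This proves the second item.

Deterministic parity automata can be complemented and translated into Büchi automata with polynomial overhead. The same holds for saturated families of DFAs [4]. The third item follows. □
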